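# One-Versus-One Against One-Hot: Exact Limits of Score Optimization in Multi-Class Multi Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiomoko, Couillet and Tiomoko Ali extend the multi-task least square support vector machine (MTL-LSSVM) to $m$ classes in three ways: one-versus-all, one-hot encoding and one-versus-one. They optimize the training labels of each and leave open which is best. This article determines exactly how far the first two can fall behind the third, after every possible optimization.

If the classes are pairwise linearly separable, the accuracy guaranteed to the best rule that selects the largest of $m$ affine scores is exactly
$$\frac{h+m2^{-h}}{m},\qquad h=\lfloor\log_2m\rfloor .$$
This is $5/6$ for three classes and $42.5\%$ for ten. The bound is approached by mixtures of concentrated random vectors on which the trained one-versus-one LSSVM is almost perfect. No choice of labels, loss, sample size or source tasks overcomes it. Up to a factor of about two, the same collapse occurs for Gaussian mixtures with diagonal covariances whose condition number is polynomial in $m$.

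Richer decision rules have a high price. In the worst case, perfect accuracy requires $2^{m-1}$ convex decision cells. With an unrestricted decoder it requires all $m(m-1)/2$ scores of one-versus-one, and $m$ scores guarantee an accuracy of order $m^{-1/2}$ only.

## 1. Introduction

The MTL-LSSVM of Tiomoko, Couillet and Tiomoko Ali (2020), hereafter TCT, treats the training labels as free real parameters and optimizes them through a large dimensional analysis. For binary tasks with isotropic Gaussian data, this idea appears to leave no room for improvement. A cavity computation by Nguyen and Couillet (2023) finds that the label-optimized variant of Tiomoko, Couillet and Pascal (2021) reaches the Bayes risk.

For $m>2$ classes, TCT propose three algorithms. One-versus-all and one-hot encoding compute $m$ affine scores and return the largest. One-versus-one trains a classifier for each pair of classes and takes a vote. TCT give asymptotic accuracies for the first two, and observe in a synthetic experiment that the third does best. They do not draw a general conclusion. This raises a question: can better labels, better hyperparameters or more source tasks bring the first two schemes to the level of the third, and if not, how close?

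It is classical that pairwise linear separability does not imply separability by a largest-score rule (Duda and Hart, 1973, Chapter 5). The closest work is that of Daniely, Sabato and Shalev-Shwartz (2012). They show that largest-score rules can approximate tree classifiers, and are strictly less expressive than pairwise voting for large $m$. To our knowledge, the size of this last gap has not been determined.

Other works address different regimes. Thrampoulidis et al. (2020) and Loureiro et al. (2021) compute the asymptotic accuracy of particular largest-score rules on Gaussian mixtures. Diakonikolas et al. (2026) use pairwise classifiers to learn largest-score rules robustly. Papageorgiou et al. (2026) study classification from few hyperplanes when the class centers are random.

The main results of the article are as follows.

1. We find the exact worst-case ratio between the accuracies of largest-score rules and of pairwise classifiers, for every $m$ (Theorem 1). The extremal examples satisfy the data assumption of TCT, and their pairwise classifiers are trained by least squares on $O(p)$ samples in dimension $p$.
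2. We extend the exact formula to rules with any number $N$ of convex cells (Theorem 2). Each doubling of $N$ recovers one more class.
3. We give an explicit Gaussian mixture on which the same bound holds up to a factor of about two (Theorem 3).
4. For arbitrary functions of $r$ affine scores, we determine the worst-case accuracy within a factor $\sqrt2$ for all $r$, and exactly for $r\ge\binom{m-1}2$ (Theorem 4). This last obstruction disappears for Gaussian data (Proposition 5).

Section 2 sets the framework. Section 3 presents the result for the schemes of TCT, Section 4 the general statements, and Section 5 their consequences. Proofs are in the appendix.

**Notation.** We write $d=\binom m2$, and $\Phi$ is the standard normal distribution function, with $\mathcal Q=1-\Phi$. For an integer $N\ge1$,
$$L(N)=h+N2^{-h},\qquad h=\lfloor\log_2N\rfloor .$$
Thus $L$ interpolates $1+\log_2N$ linearly between powers of two, and $L(N)\le1+\log_2N$.

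## 2. The Multi-Class Framework

### 2.1 The deterministic setting

Fix a target task with equiprobable classes of laws $P_1,\dots,P_m$ on $\mathbb R^p$. The accuracy of a rule $c:\mathbb R^p\to\{1,\dots,m\}$ is
$$\operatorname{acc}(c)=\frac1m\sum_{i=1}^mP_i(c(x)=i).$$
We consider three kinds of rules.

- A **one-hot rule** is $c(x)=\arg\max_ig_i(x)$ for affine $g_1,\dots,g_m$, with ties going to the smallest index.
- A **convex rule with $N$ cells** is constant on each part of a partition of $\mathbb R^p$ into at most $N$ convex Borel sets. Several cells may carry the same class.
- An **$r$-score rule** is any measurable function of $r$ affine functions of $x$.

A one-hot rule is both a convex rule with $m$ cells and an $m$-score rule. Whatever the training data, the one-versus-all and one-hot algorithms of TCT (their Algorithms 2 and 4) output one-hot rules.

One-versus-one uses instead a family of **contests**, that is, affine functions $f_{ij}=-f_{ji}$ for $i\ne j$. Class $i$ beats class $j$ at $x$ if $f_{ij}(x)>0$. The **unanimous accuracy** of the family is
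$$\operatorname{una}(f)=\frac1m\sum_{i=1}^mP_i\big(f_{ij}(x)>0\text{ for all }j\ne i\big).$$
A class that beats all others wins the vote, so the accuracy of one-versus-one is at least $\operatorname{una}(f)$. The mixture is **pairwise separable** if $\operatorname{una}(f)=1$ for some $f$.

### 2.2 Statistical modelling and the large dimensional setting

Our guarantees hold for arbitrary laws. Our counterexamples all have the following form.

**Assumption 1 (Distribution of the examples).** For $p\ge d$, $P_i=P_i^0\otimes\mathcal N(0,I_{p-d})$. The law $P_i^0$ on $\mathbb R^d$ does not depend on $p$, has a positive definite covariance, and is a Lipschitz image of a standard Gaussian vector.

By Gaussian concentration, a matrix of independent samples from such laws satisfies the concentration assumption of TCT, with constants independent of the dimension and the sample size.

Given $n_0$ samples per class, the **pairwise LSSVM** takes $\hat f_{ij}(x)=w^{\mathsf T}x+b$, where $(w,b)$ minimizes
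$$\frac1{2n_0}\sum_l(y_l-w^{\mathsf T}x_l-b)^2+\vartheta\|w\|^2 .$$
The sum runs over the samples of classes $i$ and $j$, labelled $+1$ and $-1$. This is the binary MTL-LSSVM with decoupled tasks, so it uses no source data.

We call a mixture satisfying Assumption 1 **$\eta$-easy** if there are $c_0,\vartheta_0>0$ such that, for $n_0\ge c_0p$ and $0\le\vartheta\le\vartheta_0$,
$$\mathbb P\big(\operatorname{una}(\hat f)\ge1-\eta\big)\longrightarrow1\qquad(p\to\infty).$$

## 3. Highlights of the main results

For a given mixture, let $a_{\rm hot}$ be the supremum of the accuracy over one-hot rules, and let $a_{\rm pair}=\sup_f\operatorname{una}(f)$.

**Theorem 1 (The exact price of $m$ scores and a maximum).** *Let $m\ge2$.*

*(i) Every mixture satisfies*
$$\frac{L(m)}m\,a_{\rm pair}\le a_{\rm hot}\le a_{\rm pair}.$$

*(ii) For every $\eta>0$, there is a pairwise separable, $\eta$-easy mixture such that, for all $p\ge d$,*
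$$a_{\rm hot}\le\frac{L(m)}m+\eta .$$

*Proof.* Given a one-hot rule, take $f_{ij}=g_i-g_j+(j-i)t$ and let $t\downarrow0$. This proves $a_{\rm hot}\le a_{\rm pair}$. The rest is the case $N=m$ of Theorem 2. ∎

The loss is already large for small $m$:

| $m$ | 2 | 3 | 4 | 5 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|---|
| $L(m)/m$ | 100% | 83.3% | 75% | 65% | 42.5% | 7.6% | 1.1% |

**Remark 1 (Noisy tasks).** Mix each class in (ii) with a common law of weight $1-\alpha$. Then $a_{\rm pair}\ge\alpha$ and $a_{\rm hot}\le\alpha L(m)/m+(1-\alpha)/m+\eta$. So (i) is sharp up to an additive $1/m$ at every level of pairwise accuracy.

**Remark 2 (Equal covariances).** For Gaussian classes with a common invertible covariance, the Bayes rule is a one-hot rule and there is no gap. Theorem 1 therefore does not explain the ranking in the isotropic experiment of TCT. It concerns their general model, in which each class has its own law.

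## 4. The General Framework

### 4.1 Main ideas

The examples have one coordinate per pair of classes. The signs of these coordinates form a tournament, and the true class is the player who beats all others. Detecting such a player is the SINK problem, which Chattopadhyay, Mande and Sherif (2020) used to refute the log-approximate-rank conjecture. We borrow this configuration from them, along with the use of Shearer's inequality on the edges at each vertex.

The first construction places the coordinates on random, widely separated scales. Separating scales is a familiar way to make a linear form depend on a single term. Here it turns every convex partition into a partition of the sign cube into subcubes, and every $r$ scores into the observation of $r$ edges. Both combinatorial problems can then be bounded directly. The matching guarantee for convex rules is a truncated and randomized version of the elimination scheme of Platt, Cristianini and Shawe-Taylor (2000).

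A Gaussian variable has a single scale, so Theorem 3 needs another argument. Each class is made thin along its own edges. By log-concavity, a convex partition that recognizes this class must distinguish points reflected through it, at the cost of one bit. The entire partition carries at most $\log_2N$ bits. The passage from Hellinger distance to information follows the approach of Bar-Yossef et al. (2004).

### 4.2 Convex decision rules

**Theorem 2 (Exact accuracy with $N$ cells).** *Let $m\ge2$.*

*(i) Let $m\le N\le2^{m-1}$. For every mixture and every family of contests $f$, there are convex rules with $N$ cells whose accuracies have supremum at least $\operatorname{una}(f)L(N)/m$. They can be chosen to select the largest of $N$ affine scores, and to be one-hot rules when $N=m$.*

*(ii) For every $\eta>0$, there is a pairwise separable, $\eta$-easy mixture on which, for all $p\ge d$ and all $N$, every convex rule with $N$ cells has accuracy at most $L(N)/m+\eta$.*

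*Proof.* See Section A.3. ∎

The examples in (ii) use a very large range of scales. The following one does not.

Index the coordinates of $\mathbb R^d$ by the pairs $i<j$, and set $x_{ji}=-x_{ij}$. Under class $i$, let the $d$ coordinates be independent, with
$$x_{il}\sim\mathcal N(\delta,1)\quad(l\ne i),\qquad x_{jl}\sim\mathcal N(0,\beta^2)\quad(j,l\ne i).\tag{1}$$
Complete the vector as in Assumption 1. The covariances are diagonal, with condition number $\beta^2$.

**Theorem 3 (A Gaussian example).** *Let $m\ge3$, $0<\eta<1$, $\delta^2=2\ln(m/\eta)$ and $\beta\ge1$. The mixture (1) is $\eta$-easy. For all $p\ge d$, every convex rule $c$ with $N$ cells satisfies*
$$\operatorname{acc}(c)\le\frac{2+2\log_2N}m\quad\text{if }\beta^2\ge4\delta^2m^3,$$
$$\operatorname{acc}(c)\le\frac{3+4\log_2N}m\quad\text{if }\beta^2\ge16\delta^2m\ln m .$$

*Proof.* See Section A.4. ∎

### 4.3 Arbitrary decoders

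One may keep a small number of scores and replace the maximum by a nonlinear decoder. This helps, but it does not close the gap.

**Theorem 4 (Accuracy with $r$ scores).** *Let $m\ge2$. For $1\le r\le d$, write $r=\binom s2+t$ with $0\le t<s$.*

*(i) For every mixture and every family of contests $f$, some $r$-score rule has accuracy at least*
$$\frac{s+t/s}m\operatorname{una}(f)\ \ge\ \frac{\sqrt{2r}}m\operatorname{una}(f).$$

*(ii) For every $\eta>0$, there is a pairwise separable, $\eta$-easy mixture on which, for all $p\ge d$ and all $1\le r\le d$, every $r$-score rule has accuracy at most*
$$\min\left\{\frac{2\sqrt r}m,\ \frac12+\frac r{2d}\right\}+\eta .$$

*Proof.* See Section A.5. ∎

For $r\ge\binom{m-1}2$, we have $(s+t/s)/m=1/2+r/(2d)$, so the two bounds agree. Unlike Theorem 2, this result has no Gaussian counterpart.

**Proposition 5 (Gaussian classes need only $m-1$ scores).** *For every $m$ and $\eta>0$, there is $\varepsilon>0$ with the following property. If a Gaussian mixture, in any dimension, has contests with $\operatorname{una}(f)\ge1-\varepsilon$, then some function of at most $m-1$ of these contests has accuracy at least $1-\eta$.*

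*Proof.* See Section A.6. ∎

**Remark 3 (On universality).** Near-perfect classification thus needs at most $m-1$ scores for Gaussian classes, and may need $\binom m2$ for concentrated ones. Failures of Gaussian universality for trained scores are studied by Yaakoubi et al. (2026). None of our proofs assumes a Gaussian limit for the scores.

## 5. Applications

### 5.1 One-versus-all and one-hot encoding

The upper bounds hold for every rule of the given form. They therefore hold conditionally on any training set, with any number of source tasks and samples. They cover all labels, hyperparameters, shifts and scalings in Algorithms 2 and 4 of TCT. They also cover multinomial logistic regression and the linear multi-class SVM.

Longer label vectors do not help if they are decoded by the nearest codeword. Indeed, for an affine vector score $g$ of any length,
$$\arg\min_i\|g(x)-y_i\|^2=\arg\max_i\big(2y_i^{\mathsf T}g(x)-\|y_i\|^2\big)$$
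is a one-hot rule.

TCT also estimate the covariance of the score vector in each class, which suggests replacing the maximum by a quadratic likelihood. By Theorem 4, no such decoder can guarantee more than $2/\sqrt m$.

### 5.2 Several prototypes per class

Nearest-prototype rules with $N$ prototypes are convex rules with $N$ cells. So are decision trees with affine splits and $N$ leaves. On the first Gaussian example of Theorem 3, reaching accuracy $a$ in either way requires $N\ge2^{am/2-1}$. One-versus-one reaches accuracy $1-\eta$ there with $\binom m2$ least square problems.

### 5.3 One-versus-one

The quadratic number of classifiers in one-versus-one cannot be reduced without loss in the worst case. By Theorem 4, using $u$ fewer scores can cost $u/(m(m-1))$ in accuracy, even if the remaining scores and the decoder are redesigned. This cost is exact for $u\le m-1$.

## 6. Concluding remarks

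Label optimization chooses the scores, but it leaves the form of the decision rule unchanged. With class-dependent laws, this form alone can reduce an almost perfect accuracy to $L(m)/m$, and no further.

Two constants remain undetermined. For Gaussian mixtures, the worst-case one-hot accuracy lies asymptotically between $\log_2m/m$ and $2\log_2m/m$. For $r$-score rules, a factor of at most $\sqrt2$ remains when $r<\binom{m-1}2$.

## Appendix A

### A.1 Training the pairwise LSSVM

Let $\mu_i$ and $\Sigma_i$ be the mean and covariance of $P_i$, and define Fisher's contests
$$f^\star_{ij}(x)=(\mu_i-\mu_j)^{\mathsf T}(\Sigma_i+\Sigma_j)^{-1}\Big(x-\frac{\mu_i+\mu_j}2\Big).$$
Under Assumption 1, they involve only the first $d$ coordinates and do not depend on $p$.

**Lemma 6.** *Under Assumption 1, if $\operatorname{una}(f^\star)>1-\eta$, then the mixture is $\eta$-easy.*

*Proof.* Fix a pair $i,j$. Put $\Delta=\mu_i-\mu_j$ and $S=\frac12(\Sigma_i+\Sigma_j)+\frac14\Delta\Delta^{\mathsf T}$. The normal equations give
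$$\hat f_{ij}(x)=\frac12\hat\Delta^{\mathsf T}(\hat S+\vartheta I)^{-1}\Big(x-\frac{\hat\mu_i+\hat\mu_j}2\Big),$$
where hats denote empirical moments. Let $\bar f_{ij}$ be the same expression with the true moments and $\vartheta=0$. By the Sherman–Morrison formula, $\bar f_{ij}$ is a positive multiple of $f_{ij}^\star$.

The means, the sub-Gaussian norms, and the norms of $\Sigma_i^{\pm1}$ and $S^{\pm1}$ are bounded independently of $p$. For $n_0\ge p$, Gaussian concentration and the sub-Gaussian covariance bound (Vershynin, 2018, Theorem 4.6.1) give
$$\|\hat\mu_i-\mu_i\|+\|\hat\Sigma_i-\Sigma_i\|\le C\sqrt{p/n_0}$$
for all $i$, with probability tending to one. On this event, when $n_0/p$ is large enough,
$$\mathbb E_{x\sim P_i}\big(\hat f_{ij}(x)-\bar f_{ij}(x)\big)^2\le C'(p/n_0+\vartheta^2).$$

Choose $\tau>0$ such that $\frac1m\sum_iP_i(\min_{j\ne i}\bar f_{ij}>\tau)>1-\eta$. By Markov's inequality, $\operatorname{una}(\hat f)$ falls below this quantity by at most $mC'(p/n_0+\vartheta^2)/\tau^2$. It suffices to take $c_0$ large and $\vartheta_0$ small. ∎

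### A.2 From tournaments to concentrated vectors

A *tournament* is a vector $\omega\in\{\pm1\}^d$ indexed by the edges $e=\{i,j\}$. We set $\omega_{ji}=-\omega_{ij}$, and $\omega_{ij}=1$ means that $i$ beats $j$. A *subcube* is a set of tournaments obtained by fixing some edges. Its codimension is the number of fixed edges.

**Lemma 7.** *Let $T_1,\dots,T_m$ be laws on tournaments such that $i$ beats all other players under $T_i$. For every $\eta\in(0,1)$, there is a pairwise separable, $\eta$-easy mixture with the following properties for all $p\ge d$.*

*(a) The accuracy of a convex rule with $N\le2^{m-1}$ cells is at most $\eta$ plus the best accuracy, for $(T_i)$, of a labelled partition into at most $N$ subcubes.*

*(b) The accuracy of an $r$-score rule is at most $\eta$ plus the best accuracy, for $(T_i)$, of a function of at most $r$ edges.*

*Proof.* The last $p-d$ coordinates are independent of the class and of the other coordinates. Fixing them preserves both kinds of rules, so we may take $p=d$ in (a) and (b).

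**The base laws.** Let $M$ be an integer and $\rho\ge16d^2$. Under class $i$, put
$$x_e=\omega_e\,\rho^{K_e}\,\xi_e .$$
Here $\omega\sim T_i$, the $K_e$ are uniform on $\{0,\dots,M-1\}$, the $\xi_e$ are uniform on $[1,2]$, and all these variables are independent. The law of class $i$ is a finite mixture of uniform laws on boxes. These boxes lie in the convex set
$$D_i=\{x:\ x_{il}\ge1\text{ for all }l\ne i,\ \|x\|_\infty\le R\},\qquad R=2\rho^M .$$

Call two positive numbers *close* if their ratio lies in $(\rho^{-1/2},\rho^{1/2})$. If the ratio equals $\rho^{K_e}$ times a factor independent of $K_e$, this has probability at most $1/M$.

**Convex rules.** Let $C_a$ be the nonempty cells. For $a\ne b$, choose a nonconstant affine function $\phi_{ab}=-\phi_{ba}$ which is nonnegative on $C_a$ and nonpositive on $C_b$. The cells cover $\mathbb R^d$. Hence, at any point where no $\phi_{ab}$ vanishes,
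$$x\in C_a\iff\phi_{ab}(x)>0\text{ for all }b\ne a.\tag{2}$$

To a function $\phi_{ab}(x)=w_0+\sum_ew_ex_e$, associate the nonzero terms of the list $|w_0|,(|w_e|\rho^{K_e})_e$. Outside an event of probability $N^2d^2/M$, which depends only on $K$, no two terms of any one list are close. The largest term then exceeds each other term by a factor of at least $\sqrt\rho\ge4d$. Since $1\le\xi_e\le2$, it determines the sign of $\phi_{ab}(x)$.

For such $K$, each sign in (2) is therefore either constant or equal to $\pm\omega_e$ for one fixed edge $e$, whatever $\xi$ is. The rule is then a labelled partition of the tournaments into at most $N$ subcubes. This proves (a) for the base laws, with error $N^2d^2/M$.

**Score rules.** Write the rule as a function of $Wx$, where $W$ has full row rank $r'\le r$. The case $r'=0$ is trivial. For each set $B$ of $r'$ columns with $W_B$ invertible, define the weight
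$$|\det W_B|\prod_{e\in B}\rho^{K_e}.$$
Outside an event of probability $4^d/M$, no two of these weights are close. Fix such a $K$, and let $B$ have the largest weight.

Put $A=W_B^{-1}W_{B^c}$. By Cramer's rule, a nonzero $|A_{be}|\rho^{K_e-K_b}$ is the weight of $B\setminus\{b\}\cup\{e\}$ divided by the weight of $B$. It is thus at most $\rho^{-1/2}$. Therefore, for $b\in B$,
$$\rho^{-K_b}(W_B^{-1}Wx)_b=\omega_b\xi_b+\zeta_b,\qquad|\zeta_b|\le2d/\sqrt\rho,$$
where $\zeta$ depends only on the coordinates outside $B$.

Condition also on $\omega$ and $\xi_{B^c}$. The $\omega_b\xi_b$ are then independent and uniform on unit intervals. Deleting $\zeta$ changes the law of the displayed vector by at most $2d^2/\sqrt\rho$ in total variation. After this deletion, the rule is a function of $\omega_B$ and of variables independent of the class and of $\omega$. This proves (b) for the base laws, with error $4^d/M+2d^2/\sqrt\rho$.

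Fix $M$ and $\rho$ so that both errors are at most $\eta/2$. Then fix $0<\eta'\le\eta/4$ with $2R\eta'<1/2$.

**Concentration.** The base law of class $i$ is that of
$$\sum_q\mathbf 1_{I_q}(z_0)\,F_q(\Phi(z)).$$
Here $(z_0,z)$ is standard Gaussian, $\Phi$ acts entrywise, the intervals $I_q$ partition $\mathbb R$, and $F_q$ maps the unit cube affinely onto the $q$-th box.

Replace the indicators by a Lipschitz partition of unity that agrees with them outside a set of Gaussian measure $\eta'$. The resulting vector $x'$ is a Lipschitz function of $(z_0,z)$. By convexity it lies in $D_i$. Its covariance $\Sigma_i'$ is positive definite, since its law dominates a multiple of a uniform law on a box.

For the base laws, $\mathbb E_ix_{ij}+\mathbb E_jx_{ij}=0$. Hence
$$\theta_{ij}=\tfrac12(\mathbb E_ix'_{ij}+\mathbb E_jx'_{ij})\quad\text{satisfies}\quad|\theta_{ij}|\le2R\eta'<\tfrac12 .$$

**Least squares.** Let $\Pi_i$ be the projection on the coordinates of the edges at $i$. Define $P_i^0$ as the law of
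$$x'+\beta\,\psi(z_0')\,(I-\Pi_i)\big(2\Phi(z')-\mathbf 1\big).$$
Here $(z_0',z')$ is an independent standard Gaussian vector, and $\psi:\mathbb R\to[0,1]$ is Lipschitz with $0<\mathbb P(\psi(z'_0)\ne0)\le\eta'$.

This law satisfies Assumption 1. It is within $2\eta'\le\eta/2$ of the base law in total variation, so (a) and (b) hold. The edges at $i$ are unchanged from $x'$, so the contests $f_{ij}(x)=x_{ij}$ separate the classes.

The mean is that of $x'$. The covariance is $\Sigma_i'+\beta^2v(I-\Pi_i)$, with $v=\mathbb E\psi^2/3>0$. The kernel of $2I-\Pi_i-\Pi_j$ is the coordinate axis $\{i,j\}$. As $\beta\to\infty$, the matrix $(\Sigma_i+\Sigma_j)^{-1}$ therefore tends to a positive multiple of the projection on this axis.

Consequently, $f^\star_{ij}$ tends to a positive multiple of $x_{ij}-\theta_{ij}$, uniformly on $D_i$. For large $\beta$, it is positive on $D_i$ for every $j\ne i$. Then $\operatorname{una}(f^\star)\ge1-\eta'$, and Lemma 6 applies. ∎

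### A.3 Proof of Theorem 2

**The guarantee.** Shift the contests by small constants so that none vanishes with positive probability under any class. This decreases $\operatorname{una}(f)$ by an arbitrarily small amount.

Let $h=\lfloor\log_2N\rfloor$. Take the complete binary tree of depth $h$ and split $N-2^h$ of its leaves. The new tree has $N$ leaves and depth at most $m-1$. A path that chooses each child with probability $1/2$ has expected length $L(N)-1$.

Assign an initial *holder* to the root and a *challenger* to each internal node, as follows.

- If $N=m$, fill these $m$ positions with a uniformly random permutation of the classes.
- If $N>m$, draw a uniformly random permutation $\pi$. Use $\pi(1)$ as the holder, and $\pi(l+2)$ as the challenger at all nodes of depth $l$.

In both cases, the classes met along a fixed path of length $l$ form a uniformly random set of $l+1$ classes.

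At each internal node, the holder plays its contest against the challenger, and the winner becomes the holder at the next node. An independent fair coin attached to the node decides which child corresponds to a win of the holder. Each leaf is labelled by its holder. Once the permutation and the coins are fixed, this is a decision tree with affine splits. If $N=m$, each class labels exactly one leaf, namely the one reached when it wins every contest from its entry onward.

Fix a point $x$ at which no contest vanishes and $i$ beats all other classes. The tree outputs $i$ whenever $i$ is met along the path of $x$. Because of the coins, this path is a fair random path, independent of the permutation. So the output is $i$ with probability $L(N)/m$. Averaging over $x$, some tree has accuracy at least $\operatorname{una}(f)L(N)/m$.

It remains to convert this tree into scores, as in Daniely et al. (2012). For a leaf $a$, let $f_{a,0},f_{a,1},\dots$ be the contests on its path, signed to be positive in the direction of $a$. Put $g_a=\sum_l\tau^lf_{a,l}$. If $x$ reaches $a$, and the path to another leaf $b$ branches off at depth $l$, then
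$$g_a(x)-g_b(x)=2\tau^l|f_{a,l}(x)|+O(\tau^{l+1}).$$
As $\tau\downarrow0$, the largest-score rule thus converges to the tree almost surely. Dominated convergence proves (i).

**The example.** Let $T_i$ be uniform on the tournaments in which $i$ beats everyone, and apply Lemma 7. For $N>2^{m-1}$ there is nothing to prove, since $L(N)>m$. It suffices to bound the accuracy of a labelled partition into at most $N$ subcubes, of codimensions $k_a$.

Let $\omega$ be a uniform tournament. Obtain $\omega^{(i)}$ from it by making $i$ win all its edges, so that $\omega^{(i)}\sim T_i$. Suppose $\omega$ lies in subcube $a$. If $i$ loses none of the $k_a$ fixed edges, then $\omega^{(i)}$ lies in the same subcube, and is classified correctly only if $i$ is its label. Each fixed edge has one loser. Hence at most $1+k_a$ of the tournaments $\omega^{(1)},\dots,\omega^{(m)}$ are classified correctly. Taking expectations,
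$$m\operatorname{acc}\le1+\sum_ak_a2^{-k_a}.$$

For every integer $l$ we have $1+l\le2^l$. Thus $k_a\le h-1+2^{k_a-h}$. Since $\sum_a2^{-k_a}=1$, we obtain
$$m\operatorname{acc}\le h+N2^{-h}=L(N).\qquad∎$$

### A.4 Proof of Theorem 3

**The pairwise classifiers.** With $\kappa=1/(1+\beta^2)$, the covariances being diagonal,
$$\frac{f_{ij}^\star(x)}\delta=x_{ij}+\kappa\sum_{l\ne i,j}(x_{il}-x_{jl}).$$
Under class $i$, this has law $\mathcal N(\delta v,v)$ with $v=1+\kappa(m-2)\ge1$. So
$$1-\operatorname{una}(f^\star)\le(m-1)\mathcal Q(\delta)\le\eta/2,$$
and Lemma 6 applies.

**The cost of one class.** As before, take $p=d$. Let $C_1,\dots,C_N$ be the cells, and let $A_i$ be the set of indices of cells labelled $i$. Let $X\sim\mathcal N(0,\beta^2I_d)$, let $J$ be the index of its cell, and let $\bar q$ be the law of $J$. Information is measured in bits.

Fix $i$. Write $x=(y,y')$, where $y=(x_{il})_{l\ne i}$, and define
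$$q_a(y)=\mathbb P\big((y,Y')\in C_a\big),\qquad Y'\sim\mathcal N(0,\beta^2I).$$
Then $q(y)$ is a probability vector. Note that $Y'$ has the law of $y'$ under both class $i$ and the law of $X$.

By Prékopa's theorem (1973), marginals of log-concave functions are log-concave. Since $C_a$ is convex, each $q_a$ is log-concave.

Let $U\sim\mathcal N(\delta\mathbf 1,I_{m-1})$, which is the law of $y$ under class $i$. With an independent standard Gaussian vector $Z$, put
$$Y^\pm=U\pm\sqrt{\beta^2-1}\,Z\ \sim\ \mathcal N(\delta\mathbf 1,\beta^2I),\qquad q^\pm=q(Y^\pm).$$
Log-concavity gives $q_a(U)\ge\sqrt{q_a^+q_a^-}$. Sum this over $a\notin A_i$, and use the arithmetic–geometric mean inequality for $a\in A_i$:
$$\sum_{a\in A_i}q_a(U)\le\Big(1-\sum_a\sqrt{q_a^+q_a^-}\Big)+\sum_{a\in A_i}\frac{q_a^++q_a^-}2 .\tag{3}$$

The binary entropy satisfies $H_2(t)\le2\sqrt{t(1-t)}$ (Lin, 1991). The term in parentheses is therefore at most the Jensen–Shannon divergence
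$$\mathrm{JS}=\sum_a\frac{q_a^++q_a^-}2\left[1-H_2\Big(\frac{q_a^+}{q_a^++q_a^-}\Big)\right]\le1 .$$

This divergence is the minimum over probability vectors $\nu$ of $\frac12\mathrm{KL}(q^+\|\nu)+\frac12\mathrm{KL}(q^-\|\nu)$. Take $\nu=\bar q$ and write $D(y)=\mathrm{KL}(q(y)\|\bar q)$. Together with $\mathrm{JS}\le1$, this gives
$$\mathrm{JS}\le\tfrac12\min\{D(Y^+),2\}+\tfrac12\min\{D(Y^-),2\}.$$
Taking expectations in (3), we find
$$P_i(c=i)\le\mathbb E\,\varphi_i(Y^+),\qquad\varphi_i=\min\{D,2\}+\sum_{a\in A_i}q_a\in[0,3].\tag{4}$$

**Summing over the classes.** Let $X_{[i]}=(X_{il})_{l\ne i}$. Since $\mathbb ED(X_{[i]})=I(J;X_{[i]})$,
$$\mathbb E\,\varphi_i(X_{[i]})\le I(J;X_{[i]})+\mathbb P(J\in A_i).$$
Order the edges. The coordinates of $X$ are independent, so conditioning on more of them can only increase the information that $J$ carries about another. The chain rule then gives
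$$I(J;X_{[i]})\le\sum_{e\ni i}I(J;X_e\mid X_{<e}).$$
Each edge has two endpoints, so $\sum_iI(J;X_{[i]})\le2I(J;X)\le2\log_2N$. Therefore
$$\sum_i\mathbb E\,\varphi_i(X_{[i]})\le1+2\log_2N.\tag{5}$$

**Removing the mean.** The laws of $Y^+$ and $X_{[i]}$ differ by a translation of standardized length $\sigma=\delta\sqrt{m-1}/\beta$. Their total variation distance is at most $\sigma/\sqrt{2\pi}$. By (4) and (5),
$$m\operatorname{acc}(c)\le1+2\log_2N+\frac{3m\sigma}{\sqrt{2\pi}} .$$
If $\beta^2\ge4\delta^2m^3$, the last term is below $1$. This proves the first bound.

If $\beta^2\ge16\delta^2m\ln m$, then $\sigma\le1/(4\sqrt{\ln m})$. Under the law of $Y^+$, the natural logarithm of the density ratio of the two laws is $\mathcal N(\sigma^2/2,\sigma^2)$. The ratio thus exceeds $2$ with probability
$$\mathcal Q\Big(\frac{\ln2-\sigma^2/2}\sigma\Big)\le\mathcal Q\big(2.6\sqrt{\ln m}\big)\le\tfrac12m^{-3}.$$
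Hence $\mathbb E\varphi_i(Y^+)\le2\,\mathbb E\varphi_i(X_{[i]})+\frac32m^{-3}$. Summing and using (5) proves the second bound. ∎

### A.5 Proof of Theorem 4

**The guarantee.** For $r=d$, use all the contests. Otherwise $s\le m-1$. Choose uniformly a set $S$ of $s$ classes, a class $v\notin S$, and a subset $S'\subset S$ of size $t$. The $r$ scores are the contests within $S$ and those between $v$ and $S'$.

If some class in $S$ beats the rest of $S$, and also beats $v$ when that contest is observed, output it. Otherwise output $v$.

Suppose $i$ beats all other classes at $x$. If $i\in S$, the output is $i$. If $i=v$, the output is $i$ unless $S$ has a winner lying outside $S'$. Given $S$ and $v$, success then has probability at least $t/s$. The overall probability of success is at least $(s+t/s)/m$. Averaging over $x$ proves (i), since $(s+t/s)^2\ge s^2+2t\ge2r$.

**The example.** Let $T_i$ be the law of the tournament induced by a uniformly random ranking with $i$ on top. By Lemma 7(b), it suffices to bound the accuracy of a function $c$ of a set $B$ of at most $r$ edges.

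The second bound uses the exchange argument behind the fact that finding a maximum in one round needs all comparisons (see Valiant, 1975). Averaged over the class, the ranking is uniform. With probability at least $1-r/d$, its top two players are not joined in $B$. Exchanging them preserves the observed edges and the probability of the ranking, but changes the class. The error is therefore at least $\frac12(1-r/d)$.

For the first bound, let $\omega$ be the tournament that ranks independent uniform variables $U_1,\dots,U_m$ on $[0,1]$. Obtain $\omega^{(i)}\sim T_i$ by replacing $U_i$ with $1$. Put
$$E_i=\{c(\omega^{(i)})=i\},\qquad u_i=\mathbb P(E_i),\qquad\pi_i=\mathbb P(c(\omega)=i).$$
The event $E_i$ does not depend on $U_i$, and $\sum_i\pi_i=1$.

Let $k_i$ be the degree of $i$ in $B$. If $k_i=0$, then $u_i=\pi_i$. Otherwise, let $G_i=1-\max_jU_j$, where $j$ runs over the neighbors of $i$ in $B$. Then $\mathbb P(G_i\le z)\le k_iz$.

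When $U_i>1-G_i$, the tournaments $\omega$ and $\omega^{(i)}$ agree on $B$. Consequently,
$$\pi_i\ge\mathbb E[\mathbf 1_{E_i}G_i]=\int_0^\infty\mathbb P(E_i,\ G_i>z)\,dz\ge\int_0^\infty(u_i-k_iz)_+\,dz=\frac{u_i^2}{2k_i}.$$

Let $\pi_0$ be the sum of the $\pi_i$ with $k_i=0$. Since $\sum_ik_i\le2r$, the Cauchy–Schwarz inequality gives
$$m\operatorname{acc}=\sum_iu_i\le\pi_0+2\sqrt{r(1-\pi_0)}\le2\sqrt r .$$
The last step uses $\sqrt{1-\pi_0}\le1-\pi_0/2$ and $r\ge1$. ∎

### A.6 Proof of Proposition 5

Suppose the statement fails. Then there is a sequence of Gaussian mixtures and contests with $\operatorname{una}(f)\to1$, for which no function of at most $m-1$ contests reaches accuracy $1-\eta$.

Under each class, each contest has a one-dimensional Gaussian law. Pass to a subsequence along which all total variation distances between these laws converge, and each variance is either always zero or always positive. For a contest $e$, write $a\sim_eb$ if the distance between its laws under classes $a$ and $b$ has limit less than $1$.

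The Hellinger affinity of $\mathcal N(\mu,\sigma^2)$ and $\mathcal N(\mu',\sigma'^2)$ is
$$\sqrt{\frac{2\sigma\sigma'}{\sigma^2+\sigma'^2}}\,\exp\left(-\frac{(\mu-\mu')^2}{4(\sigma^2+\sigma'^2)}\right).$$
Hence $a\sim_eb$ holds exactly when the two laws are eventually the same point mass, or when $\sigma/\sigma'$, $\sigma'/\sigma$ and $|\mu-\mu'|/\sigma$ all stay bounded. This is an equivalence relation. For $e=\{i,j\}$, it separates $i$ from $j$, because $\operatorname{una}(f)\to1$.

Start with all classes in one block. While some block contains two classes $i$ and $j$, select the contest $\{i,j\}$ and refine the partition by its equivalence relation. Each step increases the number of blocks, so at most $m-1$ contests are selected.

The joint laws of the selected contests under any two classes then have total variation distance tending to $1$. The maximum likelihood rule based on them has accuracy tending to $1$, a contradiction. ∎
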